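# A short proof of the conic quadratic reformulation for machine-job assignment with controllable processing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aktürk, Atamtürk and Gürel showed that the inequality $y^a\le t^bx^{a-b}$ convexifies a power cost with an indicator variable. They also showed that, for integers $a\ge b>0$ and $x,y,t\ge0$, it can be written with $O(\log_2a)$ conic quadratic constraints. We give a short proof of both results. The constraints are stated in closed form, there are at most $\log_2a+4$ of them, and a single product identity verifies them.

*Keywords:* Conic quadratic integer programming; Perspective reformulation; Power cone

## 1. Introduction

We consider the assignment of jobs to machines when processing times can be shortened at a cost $ky^{a/b}$, where $y$ is the time saved and $a\ge b>0$ are integers. Aktürk, Atamtürk and Gürel [1] strengthen the natural formulation of this problem with the inequality

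$$y^a\le t^bx^{a-b},\tag{1}$$

in which $x$ is the assignment variable and $t$ bounds $y^{a/b}$. Their main result has two parts. Together with the variable bounds, (1) gives the convex hull for each machine-job pair. Moreover, (1) has a conic quadratic representation of size $O(\log_2a)$. The first part is an instance of the perspective reformulation [6,7]. Most of the work is in the second.

In this paper we give a simpler proof of this result. Since (1) is homogeneous, we may scale a point with $y>0$ so that $y=1$. The inequality then says that $t^bx^{a-b}$ is at least one, and this can be tested on any root of $t^bx^{a-b}$. One such root is a single nested square root, read off the binary digits of $b$ and $a-b$. Each square root is one conic quadratic constraint. The resulting representation also supplies the convexity needed for the first part.

The usual starting point is instead the padded inequality

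$$y^{2^l}\le t^bx^{a-b}y^{2^l-a},\qquad l=\lceil\log_2a\rceil,\tag{2}$$

whose three exponents must then be merged. In [1] this is done with a binary tree, following [2,3]. Other tree constructions of logarithmic size are due to Krokhmal and Soberanis [9] and, for matrices, to Sagnol [11]. Blanco, Puerto and El Haj Ben Ali [4] give explicit systems by analyzing the carries in the sum of the three exponents. The simplest earlier argument known to us is the recursion of Morenko et al. [10], which repeatedly pairs two odd exponents. Wang [13] shows that it yields representations of minimum size within a natural class. Kian, Berk and Gürler [8] treat products of more variables.

Our construction combines two known devices. The first is the chain of square roots that follows the binary digits of an exponent. It appears in Fawzi and Saunderson [5, Proposition 1] for weights whose denominator is a power of two, and in the first case of [4, Lemma 3]. The second is to process the digits of two exponents together, using a small precomputed table. This is the simultaneous exponentiation method of Straus [12], also known as Shamir's trick. Shared binary digits are exploited in the algorithms of [13] as well. What we add is that, after scaling to $y=1$, these devices give one formula for all $a$ and $b$ with an immediate proof. We are not aware of an earlier statement of this formula.

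Section 2 recalls the problem. Section 3 contains the proofs, which use no result from the literature. Section 4 compares the argument with earlier ones.

## 2. Problem definition

There are $m$ machines and $n$ jobs, and machine $i$ is available for $c_i$ time units. Running job $j$ on machine $i$, indicated by $x_{ij}=1$, earns $h_{ij}$ and takes $p_{ij}-y_{ij}$ time units. The compression $y_{ij}$ then lies in $[\ell_{ij},u_{ij}]$ and costs $k_{ij}y_{ij}^{a_{ij}/b_{ij}}$, where $k_{ij}>0$. With epigraph variables $t_{ij}$, the model of [1] is

$$
\begin{aligned}
\max\quad&\sum_{i=1}^m\sum_{j=1}^n(h_{ij}x_{ij}-k_{ij}t_{ij})\\
\text{(MJ)}\qquad\text{s.t.}\quad&\sum_{j=1}^n(p_{ij}x_{ij}-y_{ij})\le c_i,&&i=1,\dots,m,\\
&\sum_{i=1}^mx_{ij}\le1,&&j=1,\dots,n,\\
&(x_{ij},y_{ij},t_{ij})\in C_{ij},&&i=1,\dots,m,\ j=1,\dots,n.
\end{aligned}
$$

Each $C_{ij}$ is a set of the form

$$C=\left\{(x,y,t)\in\{0,1\}\times\mathbb R_+\times\mathbb R_+:\ y^{a/b}\le t,\ \ \ell x\le y\le ux\right\},$$

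with integers $a\ge b>0$ and reals $u\ge\ell\ge0$. The rest of the paper concerns one such set.

## 3. Conic reformulations

Throughout, $0^0=1$. Let $K$ be the set of points $(x,y,t)\in\mathbb R^3_+$ that satisfy (1). Propositions 1 and 2 below contain the two propositions of [1], with the same numbering.

### 3.1. Strengthening the continuous relaxation

The strengthened relaxation of $C$ is

$$C_S=\left\{(x,y,t)\in K:\ \ell x\le y\le ux,\ \ x\le1\right\}.$$

We take the convexity of $K$ from Proposition 2, whose proof is independent of this subsection.

**Proposition 1.** *For integers $a\ge b>0$ and reals $u\ge\ell\ge0$, we have $\operatorname{conv}(C)=C_S$.*

**Proof.** By Proposition 2, $K$ is a projection of a convex set, so $C_S$ is convex. The points of $C_S$ with $x\in\{0,1\}$ are exactly the points of $C$. Indeed, for $x=0$ both sets consist of the points $(0,0,t)$ with $t\ge0$, and for $x=1$ inequality (1) reads $y^a\le t^b$. Hence $\operatorname{conv}(C)\subseteq C_S$.

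Now let $(x,y,t)\in C_S$ with $0<x<1$. All constraints of $C_S$ except $x\le1$ are homogeneous, so $(1,y/x,t/x)$ lies in $C_S$, and therefore in $C$. Thus

$$(x,y,t)=x\,(1,y/x,t/x)+(1-x)(0,0,0)\in\operatorname{conv}(C).\qquad\square$$

The decomposition in the last line is the one used in [1]. The proposition extends to real $a\ge b>0$ with the same proof. Convexity of $K$ means that $t^{b/a}x^{1-b/a}$ is concave on $\mathbb R_+^2$, and concavity passes from rational to real $b/a$ by taking limits.

### 3.2. Conic quadratic representation

A hyperbolic constraint $w^2\le v_1v_2$ with $v_1,v_2\ge0$ is equivalent to the conic quadratic constraint

$$\|(2w,\ v_1-v_2)\|\le v_1+v_2,\tag{3}$$

as one sees by squaring.

Let $a\ge b\ge0$ be integers with $a\ge1$. (For $a=0$, inequality (1) is vacuous.) Let $r$ be the number of binary digits of $\max\{b,a-b\}$, and write

$$b=\sum_{i=0}^{r-1}\beta_i2^i,\qquad a-b=\sum_{i=0}^{r-1}\gamma_i2^i,\qquad\beta_i,\gamma_i\in\{0,1\}.$$

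Consider the system

$$s_{10}^2\le ty,\qquad s_{01}^2\le xy,\qquad s_{11}^2\le tx,\tag{4}$$

$$z_{i+1}^2\le z_i\,s_{\beta_i\gamma_i},\qquad i=0,\dots,r-1,\tag{5}$$

where $s_{00}$, $z_0$ and $z_r$ all stand for $y$. The new variables are $s_{10},s_{01},s_{11},z_1,\dots,z_{r-1}$.

**Proposition 2.** *Let $a\ge b\ge0$ be integers with $a\ge1$, and let $x,y,t\ge0$. Then $y^a\le t^bx^{a-b}$ if and only if (4)–(5) has a nonnegative solution. Thus (1) is represented with $r+2$ new variables and $r+3\le\log_2a+4$ constraints of the form (3).*

**Proof.** If $y=0$, then (1) holds and zero solves (4)–(5). Otherwise, by homogeneity, assume $y=1$, so that (4) reads $s_{\beta\gamma}^2\le t^\beta x^\gamma$.

Every constraint but the last bounds a new variable from above by a nondecreasing function of the earlier ones. So the right-hand side $R$ of the last constraint is largest when all the other constraints hold with equality. In that case $z_{i+1}^{2^{i+1}}=z_i^{2^i}s_{\beta_i\gamma_i}^{2^i}$ for $i<r-1$, and $z_0=1$, which gives

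$$R^{2^r}=\prod_{i=0}^{r-1}\left(s_{\beta_i\gamma_i}^2\right)^{2^i}=\prod_{i=0}^{r-1}\left(t^{\beta_i}x^{\gamma_i}\right)^{2^i}=t^bx^{a-b}.\tag{6}$$

The last constraint, $1\le R$, can therefore be met if and only if $1\le t^bx^{a-b}$. $\square$

When the constraints are written in the form (3), the new variables need no separate sign restrictions. Each one that occurs in (5) is a right-hand factor there, so (3) makes it nonnegative. Any other may be set to zero.

For example, take $y^{11}\le t^5x^6$. Since $5=101_2$ and $6=110_2$, the digit pairs, starting from the least significant, are $(1,0)$, $(0,1)$ and $(1,1)$. So (5) reads

$$z_1^2\le y\,s_{10},\qquad z_2^2\le z_1s_{01},\qquad y^2\le z_2s_{11}.$$

At $y=1$ the largest values are $z_1=t^{1/4}$, $z_2=t^{1/8}x^{1/4}$ and $R=z_2s_{11}=(t^5x^6)^{1/8}$.

Applying the two propositions to every machine-job pair turns (MJ) into an equivalent conic quadratic mixed 0–1 program with at most $\sum_{i,j}(\log_2a_{ij}+4)$ conic constraints. Its continuous relaxation replaces each $C_{ij}$ by $\operatorname{conv}(C_{ij})$.

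## 4. Comparison with earlier proofs

A proof based on (2) has to distribute the padding factor $y^{2^l-a}$ among the constraints. The tree proofs start from a representation of the geometric mean of $2^l$ factors, arrange the factors so that most of the tree collapses, and count the remaining nodes. The proof in [4] instead classifies the possible column sums in the binary addition of $b$, $a-b$ and $2^l-a$.

The recursion of [10, Proposition 5], also presented in [13, Algorithm 1], first generalizes (2) to

$$w^{2^l}\le v_1^{e_1}v_2^{e_2}v_3^{e_3},\qquad e_1+e_2+e_3=2^l.$$

A parity argument finds two odd exponents, which are ordered so that $e_1\le e_2$. One adds the constraint $v^2\le v_1v_2$ and continues with the variables $v,v_2,v_3$ and the exponents $e_1,\ (e_2-e_1)/2,\ e_3/2$. Correctness follows by induction on the generalized statement, and the constraints are found by running the recursion.

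Proposition 2 needs none of these steps. The exponent of $y$ is never computed, because homogeneity determines it. Each of the four possible digit pairs has its own $s_{\beta\gamma}$, so there are no carries or parities to follow. The size is visible in (4)–(5), and the single identity (6) proves both directions of the equivalence.

The price is at most three constraints. For $0<b<a$ we have $r\le\lceil\log_2a\rceil$, so (4)–(5) has at most $\lceil\log_2a\rceil+3$ constraints. For coprime $0<b<a$, Wang [13, Corollary 21] proves that the minimum is $\lceil\log_2a\rceil$ among representations by hyperbolic constraints on single variables, with one constraint for $y$ and one for each new variable. The recursion above attains this minimum, and so do the formulations used in [1] for quadratic and cubic costs. We therefore claim a simpler proof of the result of [1] and a closed formula, but no improvement on the smallest known size.
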